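# The price of non-transitive dominance: steady-state clearing needs exponential time on generic linear functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Many population-based algorithms keep an offspring when no member dominates it, and then delete the members that it dominates. Two relations are commonly used:

- Pareto dominance, which is transitive, and for which a small population certifies that random search has converged;
- local dominance ("fitter, and closer than the niche radius $r$"), which is not transitive, and for which the rule is steady-state clearing.

We show that the loss of transitivity has an exponential cost.

i) Take a generic linear function on $[0,1]^D$, $D\ge2$, an empty initial population, and any variation operators whose offspring density is bounded above and below. With probability $1-e^{-c/r}$, the undominated volume stays above $cr^{D-1}$ throughout the first $e^{c/r}$ evaluations.

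ii) For random search under any acyclic relation, we give a distribution-free convergence rate. It shows that the order $1/r$ of the exponent is exact when niches are measured along one coordinate. After $m$ evaluations, the largest population size that certifies convergence for all such relations is of order $\log m$.

iii) The obstacle is not space complexity. Another rule reaches the same accuracy in polynomial time with the same order of memory.

## 1 Introduction

In multi-modal optimization (MMO), and in its multi-objective version (MOMMO), individuals compete only with their neighbours. The resulting dominance is not transitive. A point that was once dominated by the population can therefore become undominated again.

The paper from which we start, cited as [Source], measures the quality of a population after $m$ draws by the probability $L'_m$ that a new draw is undominated. For Pareto dominance it proves that $L'_m$ is small whenever the population is small compared with $m/\log m$. For non-transitive relations it proves convergence without a rate, assuming that every non-optimal point is dominated by an optimal one. It notes that its rates do not carry over and expects slow convergence, but gives no lower bound on time.

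We determine how slow convergence can be, for the elitist update rule of Section 4. We prove:

- a rate for random search that uses only acyclicity (Theorem 2);
- our main result, an $e^{c/r}$ lower bound for functions with a ridge along an edge of the domain, generic linear functions included, and for all offspring laws with density bounded above and below (Theorem 3);
- that the two bounds match for one-dimensional niches, and that the distribution-free stopping threshold for acyclic relations is of order $\log m$ (Corollary 4);
- that simple changes of the rule restore polynomial time (Proposition 11).

Section 2 reviews earlier work. Sections 3 and 4 give the notations, the algorithm and the hypotheses. Section 5 contains the results and their proofs, and Section 6 discusses their limits.

## 2 State of the art

Convergence under a partial order goes back to [Rudolph, 1998]. Bounded Pareto archives are treated in [Laumanns and Zenklusen, 2011].

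Local competition within a radius is the principle of clearing [Pétrowski, 1996] and of species seeds [Li et al., 2002]. Its runtime has been analysed on bit strings, where the goal is to find the optima [Covantes Osuna and Sudholt, 2019]. Runtime results in quality-diversity, such as [Bossek and Sudholt, 2023], concern fixed cells, within which competition is transitive. For distance-based archives, an erosion of the population has been observed experimentally [Cully and Demiris, 2018].

Exponential lower bounds caused by selection are known for elitism on specially constructed functions [Doerr and Lengler, 2017], and for the crowding distance of NSGA-II [Zheng and Doerr, 2024]. We know of no earlier superpolynomial lower bound, and no general rate, for the undominated volume under elitist local dominance.

Some tools below are borrowed. The recursion in Theorem 2 is in the style of randomized linear programming [Matoušek et al., 1996]. Lemma 6 uses the covering relation of tournament theory [Miller, 1980]. The entropy argument of Lemma 10 is in the spirit of parallel repetition [Raz, 1998]. The last step of the main proof is the contour argument of oriented percolation [Durrett, 1984].

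## 3 Notations

Let $1\le d\le D$. The niche distance $|x-y|$ is the Euclidean distance between the first $d$ coordinates of $x$ and $y$. The case $d=D$ is ordinary niching, and $d<D$ corresponds to a descriptor, as in quality-diversity. We write $x_\perp=(x_2,\dots,x_d)$ and $\bar u=(u,0,\dots,0)$.

For a fitness $f$, *local dominance* is the relation
$$x\succ y\iff f(x)>f(y)\ \text{ and }\ |x-y|<r .$$
It is acyclic.

A point is *free* if no member of the population dominates it. Let $A_m$ be the population after $m$ offspring, $F_m$ its free set, and $L'_m=P(F_m)$. Unless stated otherwise, $P$ is uniform on $[0,1]^D$.

The letters $c,C$ denote positive constants that may change from line to line. They never depend on $r$ or on time.

## 4 Evolutionary algorithm and hypotheses

The algorithm starts from $A_0=\emptyset$ and produces one offspring $y$ per generation.

- If $y$ is not free, it is discarded.
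- If $y$ is free, it is added, and the members that it dominates are deleted.

For local dominance, this is clearing with niche capacity one, applied to $A_m\cup\{y\}$, keeping only the winners. In [Source] a discarded offspring may also delete members. For a transitive relation it never does, so both rules extend the same Pareto algorithm.

*Random search* means that the offspring are independent with law $P$. The lower bound covers more general operators. It uses $D\ge2$ and two hypotheses.

**H1 (ridge).** Up to reflections, and permutations of the first $d$ coordinates, there is a segment $\{\bar u:u_1\le u\le u_2\}$, $u_1<u_2$, with the following property. Within some fixed niche distance of it, a strictly decreasing transform $\varphi$ of $f$ has Lebesgue-null level sets and satisfies
$$v_0(x)\le\varphi(x)-x_1\le\Gamma v_0(x),\qquad v_0(x)=\sum_{j\ge2}c_jx_j. \tag{1}$$
Here $\Gamma\ge1$ and all $c_j$ are positive. Moreover $c_j\ge1$ for $2\le j\le d$, with equality for at most one such $j$.

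**H2 (variation).** Given the past, each offspring has a density between $1/\Lambda$ and $\Lambda$ on $[0,1]^D$.

H2 allows any parent selection and any crossover, followed by a Gaussian mutation of fixed variance conditioned to stay in the cube. It even allows an operator that knows $f$ and tries to help. The next lemma shows that H1 holds for very easy functions.

**Lemma 1.** H1 holds in each of these cases.

- $f(x)=\sum w_jx_j$, no $w_j$ is zero, and the minimum of $|w_1|,\dots,|w_d|$ is attained at most twice. We call such a linear function *generic*.
- $d=D$, $f$ is $C^1$, and at some point of an edge of the cube the slope of $f$ along the edge is non-zero, while $f$ decreases strictly faster than that along every inward coordinate direction.

**Proof.** In the first case, make all weights negative, with $|w_1|$ smallest among the first $d$, and take $\varphi=f/w_1$. In the second, orient the edge so that $u\mapsto f(\bar u)$ decreases near the given point. Let $\psi$ be its local inverse and take $\varphi=\psi\circ f$. The mean value theorem gives (1) nearby, with all $c_j>1$. The level sets are null there because $\nabla f\ne0$. ∎

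## 5 Proofs

### 5.1 A distribution-free rate for acyclic relations

**Theorem 2.** Consider random search with any atomless law $P$ and any measurable acyclic relation. Let $\pi_k(n)$ be the probability that a uniform permutation of $n$ objects has at most $k$ cycles. For all $m$, $k$ and $t\in(0,1)$,
$$E\big[L'_m\,\mathbf 1_{|A_m|\le k}\big]\le\pi_{k+1}(m+1)\le t^{-(k+1)}(m+1)^{t-1}.$$

**Proof.** Put $Q_0=0$ and $Q_k(n)=1+\sum_{l=1}^{n-1}Q_{k-1}(l)/l$. This is non-decreasing in $k$ and in $n$. The cycle through a given object has uniform length, so $\pi_k(n)=Q_k(n)/n$.

*Step 1.* Start from any population $A$ in which no member dominates another. Present a set $B$ of $n$ other points in uniform random order. We claim that, with probability at most $Q_k(n)/n$, the last point is accepted and the final population has at most $k$ members.

For $k=0$ this is clear. For $k\ge1$, choose $e\in A\cup B$ that is undominated in $A\cup B$. It is never rejected or deleted. Condition on the history until $e$ is a member, and suppose that $l\ge1$ points remain.

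The remaining points dominated by $e$ have no effect. The other $l'$ points are unrelated to $e$, and they act on the rest of the population by the same rule. The last point is among them with probability $l'/l$, independently of their relative order. By induction, the conditional probability is at most $Q_{k-1}(l')/l\le Q_{k-1}(l)/l$; it is zero if $l'=0$.

If $e\in A$, then $l=n$ and the claim follows. If $e\in B$, then $l$ is uniform on $\{0,\dots,n-1\}$, and averaging gives $Q_k(n)/n$.

*Step 2.* The expectation in the theorem is the probability that $|A_m|\le k$ and draw $m+1$ is accepted. In that case $|A_{m+1}|\le k+1$, so Step 1 applies by exchangeability. The second inequality is Markov's inequality, with
$$E\,t^{\#\text{cycles}}=\prod_{i\le n}\Big(1-\frac{1-t}{i}\Big)\le n^{t-1}.\qquad∎$$

**Interpretation.** The theorem covers MMO, and also MOMMO with local Pareto dominance. The bound becomes useful only when $m$ is exponential in $k$. We now show that this is unavoidable.

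### 5.2 The exponential lower bound

**Theorem 3.** Assume $D\ge2$, H1 and H2. There is $c>0$ such that, for all small $r$, with probability at least $1-e^{-c/r}$,
$$L'_m\ge c\,r^{D-1}\qquad\text{for all } m\le e^{c/r}.$$

We prove it in the following form.

**Normalized form.** *Let $r=1$, let the search space be $X\subset\mathbb R\times\mathbb R_+^{D-1}$, and let $\varphi$ be minimized. Assume that:*

- *within niche distance 5 of $\{\bar u:0\le u\le N\}$, (1) holds with weights as in H1, and offspring almost surely have distinct values of $\varphi$;*
- *$X$ contains $\mathcal E=\{x\in[0,N]\times\mathbb R_+^{D-1}:v_0(x)\le2\}$;*
- *given the past, each offspring has a density between $1/(\Lambda V)$ and $\Lambda/V$ on $\mathcal E$.*

*Then for $N\ge N_0$, with probability at least $1-e^{-cN}$, we have $\operatorname{vol}(F_m)\ge cN$ for all $m\le e^{cN}$. The constants $c,N_0$ depend only on $D,d,\Gamma,\Lambda$ and the $c_j$.*

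Theorem 3 follows by translating and dividing lengths by $r$, with $N=(u_2-u_1)/r$ and $V=r^{-D}$.

**Corollary 4.** Consider random search.

(a) On a generic linear function with $D\ge2$, the first $m$ with $L'_m<cr^{D-1}$ lies between $e^{c/r}$ and $e^{C/r^d}$, with probability tending to 1 as $r\to0$. For $d=1$ it is therefore $e^{\Theta(1/r)}$.

(b) For $\theta\in(0,1)$, $E[L'_m\mathbf 1_{|A_m|\le\theta\log m}]\to0$ uniformly over atomless laws and acyclic relations. On the other hand, for every large $m$ there is a local dominance problem on which $|A_m|\le C\log m$ and $L'_m\ge c$, with probability at least $1-m^{-c}$.

**Proof.** (a) The population has at most $Cr^{-d}$ members. Use Theorem 3, and Theorem 2 with $t=1/2$.

(b) The first part is Theorem 2 with $t=\theta$. For the second, take $X=[0,N]\times[0,2]$ with the uniform law, $d=1$, $r=1$ and $\varphi=x_1+x_2$. Then $V=2N$ and $|A_m|\le N+1$. Apply the normalized form with $N=\lceil C\log m\rceil$. ∎

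**Interpretation.** Along the ridge, the members form a chain. An offspring can improve on a member by being closer to the ridge while lying further down it. It may then delete the next member too. The resulting hole is refilled by a crude point, whose later improvements threaten the member after it. The proof shows that these disturbances multiply along the chain.

Sections 5.3 to 5.6 prove the normalized form.

### 5.3 Geometry of the ridge

We call $\varphi(x)$ the *cost* of $x$ and $v(x)=\varphi(x)-x_1$ its *offset*. All costs considered lie in $[5,N-5]$. By (1),
$$|x_\perp|\le v(x)\le|x-\overline{\varphi(x)}|\le\sqrt2\,v(x).$$
For an interval $J$ and $\xi\le1$, the set $\{y:y_1\in J,\ v(y)\le\xi\}$ has volume of exact order $|J|\xi^{D-1}$.

One unit of *time* is $V$ generations. The *rate* of a set is $V$ times the conditional probability that the next offspring falls in it. In $\mathcal E$, rates are within a factor $\Lambda$ of volumes. Since $V\ge\operatorname{vol}(\mathcal E)/\Lambda\ge cN$, rounding times to whole generations affects only constants, and we omit it.

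**Lemma 5.** There is $\mu\in(0,1/2]$ with the following property. If $\varphi(p),\varphi(p')\le u$ and $2\ge|p-\bar u|\ge|p'-\bar u|$, then
$$|p-p'|\le|p-\bar u|-\mu|p'-\bar u|.$$

**Proof.** The vectors $(u-p_1,p_\perp)$ and $(u-p_1',p'_\perp)$ lie in the closed cone $\{(a,b):b\ge0,\ a\ge\sum_{j=2}^dc_jb_j\}$. A unit vector of this cone has $a\ge1/\sqrt2$, and by H1 at most one has equality. Any two unit vectors therefore have inner product greater than $1/2$. By compactness it is at least $1/2+\mu$.

Writing $\rho\ge\rho'$ for the two distances to $\bar u$,
$$|p-p'|^2\le\rho^2+\rho'^2-(1+2\mu)\rho\rho'\le(\rho-\mu\rho')^2.\qquad∎$$

Fix $\varepsilon=\mu/10$ and $\lambda=\mu\varepsilon/2$. The *tube* is the set of $x$ with $|x-\overline{\varphi(x)}|\le1+\lambda$. We use four facts.

- **(F1)** $|w-\bar u|$ increases with $u$ for $u\ge\varphi(w)$.
- **(F2)** If $w\succ y$ and $v(y)\le\lambda/2$, then $w$ is in the tube. This follows from (F1).
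- **(F3)** Tube members are at mutual distance at least 1. So at most $C$ of them have their cost in a given unit interval.
- **(F4)** Two members of offset less than $\xi$ have costs differing by at least $1-3\xi$.

For $x$ in the tube, with $v=v(x)>0$, define
$$S(x)=\{y:\ \varphi(x)-3\varepsilon v\le y_1\le\varphi(x)-2\varepsilon v,\ \ v(y)\le\varepsilon v\}.$$
Its volume is at least $cv^D$.

**Lemma 6.** If $\varphi(w)\le\varphi(x)-\varepsilon v$ and $|w-\overline{\varphi(x)}|<1+4\varepsilon v$, then $w\succ x$. Consequently, while $x$ is a member, $S(x)$ is free and any offspring in it deletes $x$.

**Proof.** Let $\rho_w$ and $\rho_x$ be the distances to $\overline{\varphi(x)}$. Then $\rho_w\ge\varepsilon v$ and $v\le\rho_x\le\sqrt2v$. If $\rho_w\ge\rho_x$, Lemma 5 gives $|w-x|<1+4\varepsilon v-\mu v<1$. Otherwise it gives
$$|w-x|\le\rho_x-\mu\varepsilon v\le(1+\lambda)(1-\mu\varepsilon/\sqrt2)<1.$$
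The conditions on $w$ hold for every point of $S(x)$ and for every point dominating one. All these points dominate $x$, so none of them is a member while $x$ is. ∎

### 5.4 Renewal of the population

A *region* is the product of a time interval and a set $\{x\in\mathcal E:\varphi(x)\in J\}$, where $J$ is an interval. An offspring law is *admissible* on a region if it satisfies the density bounds there, and almost surely produces no equal costs near the ridge. Outside the region it is otherwise arbitrary. Section 5.6 needs this freedom.

Lemmas 7 to 9 start from an arbitrary state of the algorithm, at a time relabelled 0. The members at that time are called *old*.

**Lemma 7.** For all $H,\eta>0$, the following holds for large $\sigma$. Let $x$ be an old tube member with $v(x)\ge\sigma^{-1/(4D)}$, and let $\varphi(x)\le u\le\varphi(x)+H$. Let the law be admissible on the costs $[\varphi(x)-3,u)$ during $[0,\sqrt\sigma]$. Then, with probability at least $1-\eta$, every old tube member with cost in $[\varphi(x),u)$ is deleted by time $\sqrt\sigma$.

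**Proof.** Put $u_0=\varphi(x)-\varepsilon v(x)$. List the old tube members with cost in $(u_0,u)$ as $z_1,z_2,\dots$, by increasing cost. There are at most $C(H+1)$ of them.

Fix $z=z_j$ and $t_0\ge\sigma^{1/3}$. For $t\ge t_0$, let $q(t)$ be the probability that $z_1,\dots,z_{j-1}$ are gone at time $t_0$ and $z$ is a member at time $t$. It suffices to show that for each $\eta'>0$ there is $A=A(\eta')$ with $q(At_0)\le\eta'$. We then take $t_0=A^{j-1}\sigma^{1/3}$ and sum over $j$.

Let $\ell=\omega t^{-1/D}$, where $\omega<1$ is chosen below. Call a member $w$ a *blocker* if
$$\varphi(w)<\varphi(z),\qquad 1-2\ell\le|w-\overline{\varphi(z)}|\le1+4\ell .$$
Blockers lie in the tube, by (F1).

*Step 1: old blockers are among $z_1,\dots,z_{j-1}$.* Otherwise $\varphi(w)\le u_0$. Then (F1) gives
$$|w-\overline{\varphi(x)}|\le1+4\ell+\varepsilon v(x)<1+4\varepsilon v(x),$$
because $\ell\le\sigma^{-1/(3D)}$. Lemma 6 gives $w\succ x$, which is impossible for two old members.

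*Step 2: new blockers are rare.* A blocker satisfies $\varphi(z)-w_1\ge|w_\perp|$. So, given $w_2,\dots,w_D$, its first coordinate lies in a set of length at most $9\ell$. By Lemma 6 it survives for a time $a$ with probability at most $e^{-cv_0(w)^Da}$. The expected number of new blockers present at any given time $s\le2t$ is therefore at most
$$C\ell\Big(1+\int_0^{2t}a^{-(D-1)/D}\,da\Big)\le C\omega .$$

*Step 3.* Suppose that $v(z)<\ell$. Every point of
$$\{y:\ \varphi(z)-3\ell\le y_1\le\varphi(z)-2\ell,\ \ v(y)\le\ell\}$$
dominates $z$. While $z$ is a member, only a blocker can dominate such a point. So $z$ is deleted at rate at least $c\ell^D$ whenever no blocker is present. If $v(z)\ge\ell$, Lemma 6 gives this rate unconditionally.

Summing over the generations in $[t,2t]$ gives
$$q(t)-q(2t)\ge c\,\omega^D\big(q(2t)-C\omega\big).$$
Choose $\omega$ with $C\omega\le\eta'/2$. As long as $q(2t)>\eta'$, each doubling of $t$ lowers $q$ by a fixed amount. A bounded number of doublings suffices. ∎

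A *block* is a cost interval $[h-10,h+10)$. Its members are the tube members whose cost lies in it. It is *renewed* when none of them is old.

A *gap* $(\theta,q)$ means that no tube member has its cost in $(\theta-1-q,\theta)$. The block is *$\ell$-loose* if it has a member with cost in $[h-2,h+2]$ and offset at least $\ell$, or a gap $(\theta,\ell)$ with $\theta\in[h-2,h+2]$.

**Lemma 8.** Let $\ell\le1/10$. An $\ell$-loose block contains free volume at least $c\ell^D$. If the law is admissible on a block during $[0,t]$, the probability that the block is renewed but not $\ell$-loose at time $t$ is at most $C\ell^Dt$.

**Proof.** For a member of offset at least $\ell$, use Lemma 6. For a gap, the set $\{\theta-\ell\le y_1\le\theta-\ell/2,\ v(y)\le\lambda\ell/4\}$ is free by (F2).

Suppose that the block is not loose. Taking $\theta=h$ gives a member $x$ with cost in $(h-1-\ell,h)$. Taking $\theta=\varphi(x)+1+\ell$ gives a second member $z$. Both have offset less than $\ell$, and $|\varphi(z)-\varphi(x)-1|\le3\ell$ by (F4).

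If the block is renewed, the younger of the two was born after time 0. By (F3), it fell in a set of volume at most $C\ell^D$ determined by the population at that moment. Sum over the generations. ∎

### 5.5 A renewed block is unstable

**Lemma 9.** There is $\nu\in(0,1/4)$ such that the following holds for large $\sigma$, with $\delta=(\sigma/2)^{-1/(4D)}$. Let the law be admissible on a block during $[0,\sigma/2]$. Consider the event that the block is renewed at time $\nu\sigma$ but has no member of offset at least $\delta$ at any time in $[\nu\sigma,\sigma/2]$. This event has probability at most $1/2$.

**Proof.** Put $\ell=(\sqrt\nu\,\sigma)^{-1/D}$. By Lemma 8, at a cost of $C\sqrt\nu$ in probability, we may assume that the block is $\ell$-loose at time $\nu\sigma$. From that time on we follow one member or one gap with a *tracker*.

The tracker *succeeds*, and stops, as soon as the block has a member of offset at least $\delta$. While it runs, (F4) therefore applies in the block with $\xi=\delta$.

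*Step 1: states.* Each state has a level $\theta$ and a value $Y$. The small constants $\gamma,\kappa$ are chosen in Step 4.

| State | Level | Value $Y$ |
|---|---|---|
| member $x$, unarmed | $\varphi(x)$ | $v(x)^{-\gamma}$ |
| member $x$, armed | $\varphi(x)$ | $(1-\kappa)v(x)^{-\gamma}$ |
| gap $(\theta,q)$, with $q=\ell$ or $q=1/4$ | $\theta$ | $4q^{-\gamma}$ |
| stopped | | $0$ |

Looseness supplies an initial state, unarmed or a gap, with $Y\le4\ell^{-\gamma}$. In a member state we write $v=v(x)$.

*Step 2: the pocket.* Let $w$ be the tube member of largest cost in $[\theta-4,\theta)$, and put $b=w_1+\sqrt{1-|w_\perp|^2}$. If there is no such member, put $b=\varphi(w)=-\infty$. Define $g=\min(2,\theta-b)$ and
$$\Pi=\{y\text{ free}:\ v(y)\le\lambda/2,\ \ \max(\varphi(w),\theta-2)<\varphi(y)<\theta\}.$$
We claim that
$$\{\theta-\tfrac g2\le y_1\le\theta-\tfrac g4,\ v(y)\le\tfrac{\lambda g}4\}\ \subset\ \Pi\ \subset\ \{\theta-2g<y_1<\theta,\ v(y)<2g\}, \tag{2}$$
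the first inclusion being asserted for $g>0$.

The function $\sqrt{1-|\cdot|^2}$ is $\frac12$-Lipschitz on the ball of radius $\lambda$. If $g<2$, a point $y\in\Pi$ has $|y-w|\ge1$ and $y_1-w_1\ge-\lambda/2$. Hence $y_1\ge b-v(y)/2$. Together with $y_1+v(y)<\theta$, this gives the second inclusion. For $g=2$ that inclusion is immediate.

A point of the left-hand set has $y_1\ge b+g/2$, so $w$ does not dominate it. By (F2) and (F4), any other dominating member would have cost below $\theta-4$ or at most $\varphi(w)-1+3\delta$. Such a member is too far away. This proves (2).

Let $\Phi$ be the rate of $\Pi$. In a member state $S(x)\subset\Pi$, so $g>0$ and $\Phi\ge cv^D$. In a gap state $g\ge q$, so $\Phi\ge cq^D$. By (2), $\Phi$ is of exact order $g^D$. Since $D\ge2$, the next offspring $y$ satisfies
$$\Pr\big(v(y)\le\xi\mid y\in\Pi\big)\le C\xi/g. \tag{3}$$
Integrating (3) gives a constant $B$ such that, for all $\gamma\in(0,1/2]$,
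$$E\big[v(y)^{-\gamma}\mid y\in\Pi\big]\le(B/\Phi)^{\gamma/D}. \tag{4}$$

*Step 3: transitions.* In a member state let
$$Z(x)=\{z:\ z_1\ge x_1+1,\ \ \varphi(z)\le x_1+1+v/10\},$$
taken near the ridge. Its volume is at least $cv^D$. An offspring $y$ that does not cause success acts as follows.

1. If $x$ is armed and $y\in S(x)$, move to the gap $(\varphi(x)+3/2,\,1/4)$.
2. For any other $y\in\Pi$, move to the member $y$, unarmed. However, the tracker stops and is *lost* if it was in a gap with $q=1/4$, or if moves of this type have now lowered the level by more than 1 in total.
3. If $y\notin\Pi$ deletes $x$, move to the gap $(\varphi(x)+1/2,\,1/4)$.
4. If $x$ is unarmed and $y\in Z(x)$, then $x$ becomes armed.

Otherwise the state is unchanged. The level stays in $[h-3,h+4]$, so all the sets used lie in the block. A gap persists until success or an offspring in $\Pi$. We must check that rules 1 and 3 really produce gaps.

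In rule 3, $y$ is in the tube by (F2), it is accepted, and its cost is in $(\theta-2,\theta)$. Since $y\notin\Pi$, we have $\varphi(y)\le\varphi(w)\le\varphi(x)-1+3\delta$. By (F4), $x$ was the only tube member with cost in $(\varphi(x)-3/4,\varphi(x)+1/2)$. This interval is now empty.

For rule 1, we claim that while $x$ is armed there is a tube member $z$ with
$$\varphi(x)<\varphi(z)\le x_1+1+v/10. \tag{5}$$
The arming offspring is either accepted, or dominated by a tube member $z$ with $z_1>x_1$. In the latter case (F4) forces $\varphi(z)>\varphi(x)$. If $z$ is later deleted while $x$ stays armed, its replacement is a tube member with cost in $(\varphi(x)-4\delta,\varphi(z))$. By (F4) it also satisfies (5).

Now, for $y\in S(x)$,
$$|z-y|\le\varphi(z)-y_1+v(y)\le1+v/10-v+4\varepsilon v<1 .$$
So $y$ deletes $z$, which was the only tube member with cost in $(\varphi(x)+1/4,\varphi(x)+3/2)$.

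*Step 4: drift.* Let $\mathcal LY$ be $V$ times the conditional expected change of $Y$ in one generation. We show that, while the tracker runs,
$$\mathcal LY\le-c\,\Phi Y. \tag{6}$$

In a gap state, (4) bounds the mean value after an offspring in $\Pi$ by $2q^{-\gamma}$, if $\gamma$ is small. This gives (6).

In a member state, let $c_*v^D$ be a lower bound for the rates of $S(x)$ and $Z(x)$. Put $R=\Phi/v^D\ge c_*$ and $G=(B/R)^{\gamma/D}$. Then $G\le1+C_*\gamma$, with $C_*$ independent of $\gamma$. Set
$$a=Be^{2D}(C_*+1)/c_*,\qquad\kappa=a\gamma .$$
Fix $\gamma\le1/8$ so small that $\kappa\le1/4$ and $Be^{4aD}(C_*+2a)\gamma\le c_*/2$. For large $\sigma$ we have $v^{-\gamma}\ge16$, whereas a gap with $q=1/4$ has value at most 8. So rule 3 lowers $Y$.

If $x$ is unarmed, then
$$v^{\gamma-D}\mathcal LY\le R(G-1)-c_*\kappa\le-\gamma R .$$
Indeed, for $R\ge Be^{2D}$ we have $G\le e^{-2\gamma}\le1-\gamma$. For smaller $R$ we have $R(G-1+\gamma)\le c_*\kappa$.

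If $x$ is armed, an offspring $y\in S(x)$ leads to a value at most $8\le v(y)^{-\gamma}-v^{-\gamma}/2$. Hence
$$v^{\gamma-D}\mathcal LY\le R(G-1+\kappa)-c_*/2\le-\kappa R .$$
Indeed, for $R\ge Be^{4aD}$ we have $G\le e^{-4\kappa}\le1-2\kappa$. For smaller $R$ we have $R(G-1+2\kappa)\le c_*/2$. This proves (6).

*Step 5: conclusion.* By (6), $Y$ is a non-negative supermartingale. It reaches $32\ell^{-\gamma}$ with probability at most $1/8$.

In every running state $\Phi\ge cY^{-D/\gamma}$. So while $Y<32\ell^{-\gamma}$, (6) gives $\mathcal LY\le-c\ell^{D-\gamma}$. The expected time until the tracker stops or $Y$ reaches that value is thus at most $C\ell^{-D}=C\sqrt\nu\,\sigma$. This time exceeds $\sigma/4$ with probability at most $C\sqrt\nu$.

It remains to bound the probability of getting lost. Since $Y\ge1$ while the tracker runs, (6) bounds the expected number of offspring in $\Pi$ by $C\ell^{-\gamma}$. By (3), each of them avoids success with probability at most $C\delta/g$. By (2), it then lowers the level by at most $2g$. In a gap with $q=1/4$ we have $g\ge1/4$. By Markov's inequality, the tracker is lost with probability at most $C\delta\ell^{-\gamma}$. This tends to 0 as $\sigma\to\infty$, because $\gamma\le1/8$.

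The total is $1/8+C\sqrt\nu+o(1)$, which is at most $1/2$ for small $\nu$ and large $\sigma$. ∎

**Interpretation.** An operator might protect the next member by replacing $x$ before rule 1 applies. This requires a large pocket, and a large pocket produces a large offset. Inequality (6) says that either outcome moves the block towards a disturbance.

### 5.6 From one block to the whole ridge

Different blocks interact through the population and through the operators. The next lemma replaces independence.

**Lemma 10.** Let $R_1,\dots,R_n$ be disjoint regions, and let $\mathbb P$ be a law over finitely many generations that is admissible on each. Assume that each offspring has conditional probability at most $1/2$ of falling in any given $R_j$. Suppose that the event $B_j$ has probability at most $p$ under every law admissible on $R_j$. Then
$$\mathbb P(B_1\cap\dots\cap B_n)\le p^{n/5}.$$

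**Proof.** We may assume that the intersection has positive probability. Let $\mathbb Q$ be $\mathbb P$ conditioned on it.

Define a law $\mathbb P_j$ one generation at a time. On $R_j$ it uses the transition kernel of $\mathbb P$. It distributes the remaining mass proportionally to the kernel of $\mathbb Q$ outside $R_j$, and follows $\mathbb P$ where this is undefined. Then $\mathbb P_j\ll\mathbb P$, and $\mathbb P_j$ is admissible on $R_j$. Since $\mathbb Q(B_j)=1$, the relative entropy satisfies $\mathrm{KL}(\mathbb Q\|\mathbb P_j)\ge\log(1/p)$.

Fix a generation and a history, with kernels $\mathsf p,\mathsf q,\mathsf p_j$. Let $\mathsf h(a,b)=a\log(a/b)-a+b\ge0$. Put $a_j=\mathsf q(R_j)$, $b_j=\mathsf p(R_j)\le1/2$, and
$$e_j=\int_{R_j}\mathsf h\Big(\frac{d\mathsf q}{d\mathsf p},1\Big)\,d\mathsf p .$$
Then $\sum_je_j\le\mathrm{KL}(\mathsf q\|\mathsf p)$ and $\mathrm{KL}(\mathsf q\|\mathsf p_j)=e_j+\mathsf h(1-a_j,1-b_j)$.

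On $[0,1]^2$ we have $(a-b)^2/2\le\mathsf h(a,b)\le(a-b)^2/b$. With Jensen's inequality, this gives
$$\mathsf h(1-a_j,1-b_j)\le4\,\mathsf h(a_j,b_j)\le4e_j .$$
The chain rule now yields
$$n\log\frac1p\le\sum_j\mathrm{KL}(\mathbb Q\|\mathbb P_j)\le5\,\mathrm{KL}(\mathbb Q\|\mathbb P)=5\log\frac1{\mathbb P(\bigcap_jB_j)}.\qquad∎$$

Our regions have bounded cost ranges and $V\ge cN$. So the assumption involving $1/2$ holds for large $N$.

**Proof of the normalized form.** Fix $m$ and put $T=m/V$. At time $s$, the *remaining time* is $T-s$. An *excitation* at time $s<T$ is a tube member of offset at least $(T-s)^{-1/(4D)}$. We propagate excitations along the ridge and towards time $T$.

*Step 1: one move.* Suppose that there is an excitation at a stopping time, with large remaining time $\sigma$. Take $K$ disjoint blocks of larger cost, within a bounded range of it.

By Lemma 7, they are all renewed after a further time $\nu\sigma$, except with probability $\eta$. Apply Lemmas 9 and 10, conditionally on the past. Except with probability $\eta+2^{-K/5}$, one of the blocks contains an excitation at some remaining time in $[\sigma/2,(1-\nu)\sigma]$. The first such moment is a stopping time.

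The same conclusion holds from time 0 without an excitation, since $A_0$ is empty.

*Step 2: a lattice.* Let $p>0$ be a small absolute constant, fixed in Step 3. Put $M=\lceil\nu^{-1}\log4\rceil$. Choose $K$ and $\eta$ with $2M(\eta+2^{-K/5})\le p/2$, and put $W=20KM$. Let $\sigma_*$ be large enough for Step 1 with range $H=3W$.

*Sector* $j$ is the cost interval $[jW,(j+1)W)$. It consists of $M$ consecutive groups of $K$ blocks. Let $n$ be the largest even integer with $(n+4)W\le N$. Put $T_i=4^{-i}T$, and let $I\ge1$ be minimal with $T_{I-1}\le16\sigma_*$. If $m\le e^{cN}$, with $c$ small and $N$ large, then $I\le n/20$.

Call the site $(i,j)$ *active* in the following cases:

- $i=0$;
- $0<i<I$, and sector $j$ contains an excitation at some remaining time in $(T_{i+1},T_i]$;
- $i=I$, and sector $j$ contains an $\ell_*$-loose block at time $T$. Here $\ell_*$ is a small constant.

The *children* of $(i,j)$ are $(i+1,j+1)$ and $(i+1,j+2)$. A site with $0\le i<I$ and $2\le j\le n$ is *closed* if it is active and one of its children is not. No other site is closed.

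Each site is closed with probability at most $p$. To see this for $i<I-1$, fix a child. Start at the first time witnessing that the site is active, or at time 0 if $i=0$. Apply Step 1 to the successive groups of the child's sector, until the remaining time is at most $T_{i+1}$. This takes between 1 and $M$ moves, and the remaining time is then greater than $T_{i+1}/2$. So the child is active unless a move fails.

For $i=I-1$, at most $16\sigma_*$ time remains. Lemma 7 renews both sectors by time $T$; for $i=0$ renewal is automatic. Lemma 8 then applies, with $\ell_*$ so small that $C\ell_*^D\sigma_*\le p/2$.

These arguments use admissibility only on sectors $j-1,\dots,j+2$. They use it only at remaining times in $(T_{i+2},T_i]$, or in $[0,T_i]$ when $i=I-1$. Sites with the same values of $i\bmod2$ and $j\bmod4$ therefore have disjoint regions. By Lemma 10,
$$\text{any }k\text{ given sites are all closed with probability at most }p^{k/40}. \tag{7}$$

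*Step 3: a contour.* Consider all sites $(i,j)\in\mathbb Z^2$. Declare those with $i\le0$ *reached*. For $1\le i\le I$, a site is reached if it is a child of a reached site that is not closed. No site with $i>I$ is reached.

Draw $(i,j)$ as the diamond of $\ell^1$-radius 1 centred at $(2j-3i,\,i)$. These diamonds tile the plane, and each shares its two upper sides with its children. Orient every side between a reached and an unreached diamond so that the reached one lies on its right.

At each vertex, in-degree equals out-degree. Far to the left and far to the right, these sides form a single zigzag directed rightwards. So there is an oriented path from far left to far right that repeats no side. It has a portion that crosses the vertical strip $[n/2,3n/2]\times\mathbb R$ from left to right and stays inside it.

Let $s\ge n$ be the length of this portion. At least $s/2$ of its steps go rightwards. Each such step is an upper side of a reached site with an unreached child. That site is closed or lies in row $I$, and it accounts for at most two steps. The portion thus determines at least $s/4$ such sites.

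Since $I\le n/20$, these sites and all their ancestors in rows $i\ge0$ have $2\le j\le n$. By induction on the row, they are active. Hence, if fewer than $n/8$ sites $(I,j)$ with $2\le j\le n$ are active, at least $s/8$ of the sites determined by the portion are closed.

There are at most $(I+2)4^s$ possible portions, and at most $2^s$ choices of sites along each. By (7), the probability of this event is at most
$$(I+2)\sum_{s\ge n}8^sp^{s/320}\le e^{-n},$$
once $p$ is small enough.

Outside this event, Lemma 8 gives $\operatorname{vol}(F_m)\ge c\,\ell_*^D\,n/8\ge cN$. A union bound over $m\le e^{cN}$, with $c$ small, completes the proof. ∎

### 5.7 Space complexity

One might suspect that the population is simply too small. Two classical ideas show otherwise: the sampling lemma [Gärtner and Welzl, 2001] and sequential niching [Beasley et al., 1993].

**Proposition 11.** Suppose that the level sets of $f$ are $P$-null and that every $r$-separated set has at most $k$ points.

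(a) If $m$ independent draws are presented to the algorithm by decreasing fitness, then $EL'_m\le k/(m+1)$.

(b) For every $n$, an algorithm that stores at most $k+1$ points and uses $(k+1)n$ draws returns an $r$-separated population whose expected undominated mass is at most $(k+1)/(n+1)$.

**Proof.** (a) An extra draw is free exactly when it belongs to the population built in this way from all $m+1$ draws. By exchangeability, this has probability at most $k/(m+1)$.

(b) Run $k+1$ phases of $n$ draws each. A point is *eligible* if it is at distance at least $r$ from all points kept in earlier phases. In each phase, keep the fittest eligible draw for good, if there is one.

Let $U_j$ be the set of points eligible in phase $j$ and fitter than all eligible draws of that phase. By exchangeability, $EP(U_j)\le1/(n+1)$.

Some phase keeps nothing. For an undominated point $y$, take the first phase $j$ that keeps either nothing or a point at distance less than $r$ from $y$. Up to a null set, $y\in U_j$. Sum over $j$. ∎

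**Interpretation.** Here $k=O(r^{-d})$. On generic linear functions, the accuracy of Theorem 3 can thus be reached in expectation with $O(r^{-(2d+D-1)})$ evaluations and $O(r^{-d})$ stored points. By (a), the update rule itself needs only polynomially many draws if it receives them sorted.

## 6 Conclusion

For the elitist rule of Section 4, we have shown that:

- random search has a distribution-free rate under every acyclic relation, and a population size that certifies convergence for all of them can only be logarithmic in the number of draws;
- under H1 and H2, hence on generic linear functions in every dimension $D\ge2$, accuracy $cr^{D-1}$ requires $e^{c/r}$ evaluations with overwhelming probability;
- for random search on generic linear functions with one-dimensional niches, this exponent has the right order;
- other rules reach the same accuracy in polynomial time with the same order of memory.

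The results have limits. For $d\ge2$, a gap remains between $e^{c/r}$ and $e^{C/r^d}$. The lower bound uses a ridge, and says nothing about the neighbourhood of a smooth interior optimum. H2 excludes vanishing step sizes and mutations clipped onto the boundary. Finally, we do not treat large batches of offspring, or archives that refuse an offspring close to two members, such as that of [Cully and Demiris, 2018]. The double deletion that such archives forbid is the event that drives our proof.
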